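# Exact strata for biased models: the entropy of a quasi-instrumental variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-instrumental variable is a function $V$ of the predictors of a linear model whose addition makes a reduced working model unbiased, whatever the coefficients of the removed predictors. We ask whether $V$ can be discrete, and how small its entropy can be. A countably valued $V$ exists for every design with a density and finite second moments, provided that the strata may depend on the kept as well as the removed predictors. Let $\rho_1,\dots,\rho_r$ be the nonzero canonical correlations between the two groups, and let $C_W=\frac12\sum_i\log\frac{1+\rho_i}{1-\rho_i}$. For Gaussian designs, where $C_W$ is Wyner's common information, the least entropy lies between $C_W$ and $C_W+O(\sqrt{r\log 2r})$. For log-concave designs with $q$ kept predictors it is $C_W+O(q\log 2q)$, however many predictors are removed and without any linearity condition. The constructions use the law of the design. For log-concave designs with fixed $q$, under moment and eigenvalue bounds, least squares with stratum intercepts is then conditionally unbiased and root-$n$ asymptotically normal.

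*Running head.* Discrete quasi-instruments.

## 1. Introduction

This paper concerns the bias left behind when predictors are dropped from a regression. Let
$$Y=\theta^\tau Z+\gamma^\tau U+\varepsilon,\qquad E(\varepsilon|X)=0, \tag{1.1}$$
where $X=(Z^\tau,U^\tau)^\tau\in\mathbb R^p$ consists of $q$ kept predictors $Z$ and $p-q$ removed predictors $U$. The working model $Y=\theta^\tau Z+\eta$, with $\eta=\gamma^\tau U+\varepsilon$, is usually biased. Lin, Zhu and Gai (2014) repair it by appending a *quasi-instrumental variable* $V$, chosen without reference to $\gamma$, such that
$$Y=\theta^\tau Z+g(V)+\xi,\qquad E(\xi|Z,V)=0. \tag{1.2}$$
Their $V$ is a linear function of $Z$ and of some components of $U$. The construction rests on a linearity condition, which they motivate by the approximation theorem of Hall and Li (1993). Since $g$ is estimated by kernel smoothing, much of their effort goes into lowering the dimension of $V$.

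An unusual feature of their proposal is that $V$ may depend on $Z$. Proposition 2.1 shows that a linear $V$ cannot use this freedom. We ask what it is worth for a nonlinear $V$. *Can $V$ be discrete, so that $g$ is just a list of intercepts? If so, how many strata are needed?* We count strata by the entropy $H(V)$, in nats, and write $H^*$ for its infimum.

Experience with subclassification suggests a negative answer. Cochran (1968) found that five strata remove about 90% of the bias, and subclassification estimates are made consistent by letting the number of strata grow (Wang et al. 2016). Those strata, however, are functions of $U$ alone. So are the balancing scores of Rosenbaum and Rubin (1983) and the recent reductions of Clivio et al. (2026) and Choi, Tang and Li (2026).

The closest earlier work is in information theory, where $Z$ and $U$ are required to be *independent* given $V$. Wyner (1975) minimized the mutual information $I(X;V)$ under this constraint. For Gaussian vectors with nonzero canonical correlations $\rho_1,\dots,\rho_r$ the minimum is
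$$C_W=\frac12\sum_{i=1}^r\log\frac{1+\rho_i}{1-\rho_i} \tag{1.3}$$
(Satpathy and Cuff 2015; Xu, Liu and Chen 2016). Wyner's discrete codes give only approximate independence. Kumar, Li and El Gamal (2014) introduced the least entropy needed for exact independence. Li and El Gamal (2017) bounded it by $I(Z;U)+24$ bits for a log-concave pair of scalars. For $r$ independent Gaussian pairs with correlation $\rho$, it equals
$$C_W+\frac{r\rho}{1+\rho}+o(r). \tag{1.4}$$
The upper bound in (1.4) is due to Yu and Tan (2020) and the lower bound to Yu (2026). Model (1.2) needs exactness, but only for a conditional mean. We know of no earlier study of this intermediate requirement.

Our findings are as follows.

- First, a discrete quasi-instrument exists for every design with a density and finite second moments (Theorem 2.3).
- Second, for Gaussian designs $C_W\le H^*\le C_W+O(\sqrt{r\log 2r})$. Thus the extra linear term in (1.4) disappears, although the bias is still exactly zero. We also find, to first order for large $r$, the trade-off between entropy and the variation of $Z$ left within strata (Theorem 4.2).
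- Third, for log-concave designs $|H^*-C_W|=O(q\log 2q)$, uniformly in $p$ (Theorem 4.3). The corresponding statement for conditional independence is false even when $q=1$ (Example 2).

Section 2 treats identifiability and existence, and Section 3 treats estimation. Section 4 gives two constructions and the main theorems. Section 5 contains examples. Proofs are collected in the Supplementary Materials.

## 2. Identifiability and remodeling

Throughout, the division of $X$ into $Z$ and $U$ is non-random. The law $\pi$ of $X$ has mean zero, finite second moments and a Lebesgue density. Put
$$\Pi=\Sigma_{Z,U}\Sigma_{U,U}^{-1},\qquad \Sigma_{Z\cdot U}=Cov(Z-\Pi U),\qquad r=\operatorname{rank}\Sigma_{Z,U}.$$
The canonical correlations are less than one, and we define $C_W$ by (1.3) whether or not $X$ is Gaussian. The letters $c,C$ denote positive absolute constants that may change from line to line.

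### 2.1 Model identifiability

For now $V$ may be generated from $X$ and independent random noise. Model (1.2) holds for every $\gamma$, with $g(V)=\gamma^\tau E(U|V)$, exactly when
$$E(U|Z,V)=E(U|V). \tag{2.1}$$
The identifiability condition of Lin, Zhu and Gai (2014) is
$$J(V):=E\,Cov(Z|V)\succ0. \tag{2.2}$$
We call $V$ a *quasi-instrument* if (2.1) and (2.2) hold, and *discrete* if it takes countably many values. For discrete $V$, (2.2) is automatic, because $Z$ has a density in every stratum.

**Proposition 2.1.** *Let $V$ be a quasi-instrument.*

*(i) $J(V)\preceq\Sigma_{Z\cdot U}$.*

*(ii) If $V=A_1Z+A_2U$, then $A_1=0$.*

*(iii) If $V$ is a function of $U$ and $E(Z|U)=\Pi U$, then $\Pi U$ is a function of $V$. In that case a linear $V$ has dimension at least $r$, and $V$ cannot be discrete unless $r=0$.*

Thus, for a Gaussian design with $r\ge1$, discrete strata must depend on $Z$. They must also be infinite in number, since otherwise $E(U|Z)=E\{E(U|V)|Z\}$ would be bounded. This is why we count them by entropy.

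### 2.2 Re-modeling

Call a finite measure $\nu$ on $\mathbb R^p$ *balanced at $m$* if
$$\int\phi(z)(u-m)\,d\nu(z,u)=0\quad\text{for all bounded measurable }\phi .$$
A discrete quasi-instrument amounts to a decomposition $\pi=\sum_v\nu_v$ into balanced measures, with $P(V=v|X)=(d\nu_v/d\pi)(X)$. The random noise can always be removed.

**Lemma 2.2.** *For every discrete quasi-instrument $V$ there is a quasi-instrument $v(X)$, a function of $X$ alone, such that $(Z,v(X))$ and $(Z,V)$ have the same law. In particular $H$ and $J$ are unchanged.*

Every existence statement below therefore yields an ordinary partition of the predictor space.

**Theorem 2.3.** *Let $X$ have a density and finite second moments. For every $\epsilon>0$ there is a discrete quasi-instrument with $J(V)\succeq E\,Cov(Z|U)-\epsilon I_q$.*

**Remark 2.1.** When $E(Z|U)$ is linear, $E\,Cov(Z|U)=\Sigma_{Z\cdot U}$. Discrete quasi-instruments then come arbitrarily close to the bound in Proposition 2.1(i).

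## 3. Estimation and asymptotic normality

### 3.1 Estimation

Let $V$ be a discrete quasi-instrument, and let $(Y_i,Z_i,V_i)$, $i\le n$, be independent copies of $(Y,Z,V)$. Write $\bar Z_i$ for the average of the $Z_j$ with $V_j=V_i$. Least squares with one intercept per stratum gives
$$\hat\theta=S_n^{-1}\frac1n\sum_{i=1}^n(Z_i-\bar Z_i)Y_i,\qquad S_n=\frac1n\sum_{i=1}^n(Z_i-\bar Z_i)(Z_i-\bar Z_i)^\tau .$$
No kernel or bandwidth is involved.

### 3.2 Asymptotic normality

Let $q$ be fixed, while $p$, $\gamma$, the design and $V$ may change with $n$. We assume the following for a constant $K$.

- *C1.* $E|Z|^6+E\eta^6\le K$ and $Var(\varepsilon|X)\ge1/K$.
- *C2.* $J(V)\succeq I_q/K$.
- *C3.* $H(V)=o(\log n)$.

Put $\zeta=Z-E(Z|V)$ and $\Omega=E(\zeta\zeta^\tau\xi^2)$.

**Theorem 3.1.** *Assume C1–C3. Then $S_n$ is invertible with probability tending to one, and on that event $E(\hat\theta\,|\,Z_i,V_i,\ i\le n)=\theta$. Moreover,*
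$$\sqrt n\,\Omega^{-1/2}J(V)(\hat\theta-\theta)\stackrel{D}{\longrightarrow}N(0,I_q).$$

**Remark 3.1.** For $\gamma=0$ and constant error variance $\sigma^2$, the asymptotic covariance is $\sigma^2J(V)^{-1}$. Least squares in a full model of fixed dimension has $\sigma^2\Sigma_{Z\cdot U}^{-1}$. For $\gamma\ne0$, the variation of $\gamma^\tau U$ within strata also enters $\Omega$. We therefore seek $V$ with small $H(V)$ and with $J(V)$ comparable to $\Sigma_{Z\cdot U}$.

## 4. Construction of a low-entropy variable $V$

Condition (2.1) is invariant under separate invertible linear maps of $Z$ and $U$. We use canonical coordinates, with subscripts now denoting components. Thus $Cov(Z)$ and $Cov(U)$ are identity matrices, $Cov(Z_i,U_i)=\rho_i$ for $i\le r$, and all other cross-covariances vanish. Set $\rho_i=0$ for $i>r$.

### 4.1 Method 1: averaging and peeling

Let $k\ge2$, and let $U^{(1)},\dots,U^{(k)}$ be conditionally independent and identically distributed given $(Z,S)$, for some random vector $S$. Suppose that each $X^{(l)}=(Z,U^{(l)})$ has law $\pi$. By symmetry, the average $M=k^{-1}\sum_lU^{(l)}$ satisfies $E(U^{(1)}|Z,M)=M$.

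This identity survives any reweighting that is symmetric in the $k$ copies. We use such reweightings to cut a balanced piece out of whatever part of $\pi$ remains, and we repeat until nothing is left.

Suppose that the law of $X^{(1)}$ given $M=m$ is $\pi_m=e^{\iota(\cdot,m)}\pi$, and put
$$I=E\,\iota(X^{(1)},M),\qquad D_s=\frac1s\log E\,e^{s\iota(X^{(1)},M)} .$$
Here $I$ is the mutual information between $X^{(1)}$ and $M$, and $D_s\ge I$ is its Rényi analogue.

**Lemma 4.1.** *Let $0<s\le1$ and $D_s<\infty$. Then $\pi=\sum_v\nu_v$, where $\nu_v$ is balanced at a point $m_v$ and $\nu_v\le e^{-I}\pi_{m_v}$. The corresponding quasi-instrument satisfies*
$$H(V)\le D_s+3k/s .$$

For Gaussian designs this lemma gives the optimal leading term. For $i\le r$, define the fraction of the available variation of $Z_i$ that is retained, and a rate function:
$$\lambda_i(V)=\frac{E\,Var(Z_i|V)}{1-\rho_i^2},\qquad R_\rho(\lambda)=\frac12\log\left\{\frac1{1-\rho^2}\left(\frac1\lambda+\frac{\rho^2}{1-\lambda}\right)\right\}.$$
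The minimum of $R_\rho$ on $(0,1)$ is $\frac12\log\frac{1+\rho}{1-\rho}$. It is attained at $\lambda=1/(1+\rho)$, and $R_\rho$ increases to the right of that point.

**Theorem 4.2.** *Let $X$ be nonsingular Gaussian with $r\ge1$, and put $\Delta_r=C\sqrt{r\log 2r}$.*

*(i) Every discrete quasi-instrument has $0<\lambda_i(V)<1$ for $i\le r$, and*
$$H(V)\ge\sum_{i=1}^rR_{\rho_i}(\lambda_i(V)).$$

*(ii) For any targets $\lambda_i\in[1/(1+\rho_i),1)$ there is a discrete quasi-instrument with*
$$H(V)\le\sum_{i=1}^rR_{\rho_i}(\lambda_i)+\Delta_r,\qquad \sum_{i=1}^r\left(1-\frac{\lambda_i(V)}{\lambda_i}\right)_+^2\le\Delta_r .$$

*In particular, $C_W\le H^*\le C_W+\Delta_r$.*

**Remark 4.1.** The targets in (ii) are met on average: the mean squared relative shortfall is at most $\Delta_r/r$. The two bounds on $H^*$ agree to first order when $C_W/\sqrt{r\log 2r}\to\infty$. This holds, for example, when $r\to\infty$ and the average canonical correlation stays away from zero.

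### 4.2 Method 2: multilevel strata

Outside the Gaussian case, the inverse regression $E(U|Z=z)$ may be nonlinear and may span all $p-q$ directions. Reduction to $r$ canonical variates is then no longer available. For log-concave designs we proceed in three steps.

- *S1.* Approximate $E(U|Z=z)$ by step functions on nested grids in $\mathbb R^q$.
- *S2.* Write the telescoping sum of these approximations as $\sum_jw_jm_j(z)$, where the $w_j$ are geometric probabilities and $m_j(z)$ is constant on the cells of level $j$.
- *S3.* Draw a level $N$ with probabilities depending on $(Z,U)$, so that $P(N=j|Z)=w_j$ and $E(U|Z,N=j)=m_j(Z)$. Record the level and the cell.

Step S2 borrows the randomized telescoping of McLeish (2011) and Rhee and Glynn (2015). The number of removed predictors plays no role, because all the required estimates concern $(q+1)$-dimensional marginals.

**Theorem 4.3.** *Let $X$ have a log-concave density.*

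*(i) Every discrete quasi-instrument satisfies*
$$H(V)\ge C_W-Cq\log 2q-\tfrac12\log\det\{\Sigma_{Z\cdot U}^{-1}J(V)\}\ \ge\ C_W-Cq\log 2q .$$

*(ii) There is a discrete quasi-instrument with*
$$H(V)\le C_W+Cq\log 2q,\qquad J(V)\succeq(2q)^{-Cq}\,\Sigma_{Z\cdot U}.$$

**Corollary 4.4.** *Let $q$ be fixed and $p=p_n$ be arbitrary. Suppose that $X$ is log-concave, that the eigenvalues of $Cov(X)$ lie in $[1/K,K]$, and that $|\gamma|\le K$, $E\varepsilon^6\le K$ and $Var(\varepsilon|X)\ge1/K$. Then the conclusions of Theorem 3.1 hold for the variable $V$ of Theorem 4.3(ii).*

**Remark 4.2.** The theorem of Hall and Li (1993) is approximate and holds for most directions. Theorem 4.3 gives exact unbiasedness for every choice of kept predictors in a log-concave design.

**Remark 4.3.** Both methods use the law of $X$. We do not analyze an estimated law, and we do not claim that Method 1 is computationally efficient. When the law is known, $\theta$ can also be estimated with the ordinary instrument $Z-\Pi U$. Our results concern the stronger requirement (1.2), an unbiased regression model in which $U$ is replaced by a short label.

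## 5. Examples

The following examples are analytic.

**Example 1.** Take $r$ independent Gaussian pairs with correlation $\rho$. Table 1 gives the limiting entropy per pair as $r\to\infty$. The last column comes from (1.4). As $\rho\to0$, conditional independence costs twice as much entropy as (2.1).

**Table 1.** Entropy per pair, in nats.

| $\rho$ | least entropy under (2.1) | $\lambda$ at the minimum | entropy at $\lambda=0.95$ | least entropy under independence |
|---|---|---|---|---|
| 0.1 | 0.100 | 0.909 | 0.118 | 0.191 |
| 0.5 | 0.549 | 0.667 | 1.044 | 0.883 |
| 0.9 | 1.472 | 0.526 | 2.254 | 1.946 |

**Example 2.** Let $W_1,\dots,W_p$ be independent standard exponential variables. Put $U=(W_i-W_p)_{i<p}$ and $Z=\sum_ia_i(W_i-1)$, where $|a|=1$ and $\sum_ia_i=\sqrt{p/2}$. The design is log-concave, with $q=1$ and $\rho_1^2=1/2$. Theorem 4.3 gives a quasi-instrument with $H(V)\le C$ and $J(V)\ge c$.

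On the other hand, $\min_iW_i$ is exponential with rate $p$ and independent of $U$, and $Z-\sqrt{p/2}\,\min_iW_i$ is a function of $U$. So if $Z$ and $U$ are independent given a discrete $V$, then
$$J(V)=E\,Var(Z|V,U)\le E\,Var(Z|U)=\frac1{2p},\qquad H(V)\ge I(Z;U)\ge\frac12\log p-C .$$
The last step uses the bound on the density of $Z$ in (A.3).

**Example 3.** The error term in Theorem 4.3 cannot be $o(q)$. Let $(Z_i,U_i)$, $i\le q$, be independent and, before centering, uniform on $\{|z|\le u\le1\}$. Then $C_W=0$. For $\phi_i=|Z_i|-E|Z_i|$, condition (2.1) gives
$$c\le Cov(\phi_i,U_i)=Cov\{E(\phi_i|V),E(U_i|V)\}\le\|E(\phi_i|V)\|_2 .$$
Since $|\phi_i|\le1$, Pinsker's inequality yields $I(Z_i;V)\ge c^2/2$. Hence $H(V)\ge\sum_iI(Z_i;V)\ge c^2q/2$. We do not know whether the factor $\log 2q$ is needed.

## Supplementary Materials

### Proof of Proposition 2.1

Condition (2.1) gives $Cov(Z,U|V)=0$. With $J_U=E\,Cov(U|V)$,
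$$\Sigma_{Z\cdot U}\succeq E\,Cov(Z-\Pi U|V)=J(V)+\Pi J_U\Pi^\tau,$$
which proves (i). In (ii), $0=E\,Cov(V|V)=A_1J(V)A_1^\tau+A_2J_UA_2^\tau$, so $A_1=0$ by (2.2).

In (iii), $0=Cov(Z,U|V)=\Pi\,Cov(U|V)$, so $Cov(\Pi U|V)=0$. Since $U$ has a density, $\Pi U$ can be a function of $A_2U$ only if the row space of $A_2$ contains that of $\Pi$. It can be discrete only if $\Pi=0$. ∎

### Proof of Lemma 2.2

This is a conditional form of the purification theorem of Dvoretzky, Wald and Wolfowitz (1951). We use the extreme point argument of Lindenstrauss (1966).

Consider all sequences $(w_v)$ in $L^\infty(\pi)$ with $w_v\ge0$, $\sum_vw_v\le1$ and
$$E\{w_v(X)(1,U^\tau)|Z\}=E\{1_{\{V=v\}}(1,U^\tau)|Z\}\quad\text{for all }v.$$
Taking expectations shows that $\sum_vw_v=1$. The set is nonempty, convex and compact in the product of the weak-star topologies, so it has an extreme point.

Suppose that this point is not $\{0,1\}$-valued. Then $w_v,w_{v'}\ge\delta>0$ on a set $A$ of positive probability, for some $v\ne v'$. For each $z$ with $P(X\in A|Z=z)>0$, cut the section of $A$ into $p-q+2$ parts $A_j$ of equal conditional probability, using quantiles of the first component of $U$.

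The vectors $E\{1_{A_j}(1,U^\tau)|Z=z\}$ are linearly dependent. Gaussian elimination gives measurable coefficients $c_j(z)$ of a dependence, with $\max_j|c_j(z)|=1$. Put $h=\sum_jc_j(Z)1_{A_j}$. Both perturbations $(w_v\pm\delta h,\ w_{v'}\mp\delta h)$ stay in the set, a contradiction.

The extreme point therefore consists of the indicators of a partition, which has the stated properties. ∎

### Proof of Theorem 2.3

Let $f$ be the density of $X$, and let $0\le F\le f$ with $\int F>0$. The function $F_m(z,u)=\min\{F(z,u),F(z,2m-u)\}$ is balanced at $m$, and
$$\iint F_m(x)\,dx\,dm=2^{-(p-q)}\iiint\min\{F(z,u),F(z,u')\}\,dz\,du\,du'>0 .$$
So $F$ dominates a nonzero balanced density.

Repeatedly subtract from the remainder a balanced density that it dominates, of mass at least half the supremum of such masses. These masses tend to zero. A nonzero limiting remainder would contain a piece of fixed positive mass that was available at every step, which is impossible. Hence every such $F$ is a countable sum of balanced densities.

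Now tile $\mathbb R^{p-q}$ by cubes $Q$ of side $\delta$. Let $\sigma_\delta$ fix $z$ and reflect $u$ in the center of its cube. Use the balanced densities $1_{\{u\in Q\}}\min(f,f\circ\sigma_\delta)$ as strata, and decompose the remainder as above. The map $\sigma_\delta$ preserves Lebesgue measure and moves points by at most $\delta\sqrt p$, so $f\circ\sigma_\delta\to f$ in $L^1$ as $\delta\to0$. Thus $w=\min(f,f\circ\sigma_\delta)/f\to1$ in $\pi$-probability.

Let $Z'$ be a conditionally independent copy of $Z$ given $U$, and write $w'=w(Z',U)$. For $u\in Q$, let $h(u)$ be the mean of $Z$ in stratum $Q$, taken as zero if that stratum is null. Fix $\alpha\in\mathbb R^q$ and put $x=\alpha^\tau\{Z-h(U)\}$. Then
$$\tfrac12E\big[ww'\{\alpha^\tau(Z-Z')\}^2\big|U\big]=E(w|U)E(wx^2|U)-E(wx|U)^2\le E(wx^2|U),$$
while $E(wx^2)\le\alpha^\tau J(V)\alpha$. Therefore
$$J(V)\succeq\tfrac12E\{ww'(Z-Z')(Z-Z')^\tau\}.$$
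By dominated convergence, the right side tends to $E\,Cov(Z|U)$. ∎

### Proof of Theorem 3.1

Since $Z_i-\bar Z_i=\zeta_i-\bar\zeta_i$,
$$\hat\theta-\theta=S_n^{-1}\frac1n\sum_i(\zeta_i-\bar\zeta_i)\xi_i,\qquad S_n=\frac1n\sum_i\zeta_i\zeta_i^\tau-\frac1n\sum_i\bar\zeta_i\bar\zeta_i^\tau .$$
Given all $(Z_i,V_i)$, the $\xi_i$ are independent and centered. This proves conditional unbiasedness.

Let $P_v=P(V=v)$, and let $n_1$ be the number of observations in stratum $V_1$. Then $nE(1/n_1)$ is the expected number of occupied strata, so
$$E(1/n_1)\le\sum_v\min(P_v,1/n)\le n^{-1/2}+\frac{2H(V)}{\log n}\to0 .$$
Here we split the sum at $P_v=n^{-1/2}$ and applied Markov's inequality to $\log(1/P_V)$.

Conditioning on the labels gives $E|\bar\zeta_1|^2=E(|\zeta_1|^2/n_1)$, which tends to zero by C1 and the Cauchy–Schwarz inequality. It also gives $\|\bar\zeta_1\|_6\le\|\zeta_1\|_6$. By interpolation $\|\bar\zeta_1\|_3\to0$. Hence $S_n=J(V)+o_P(1)$, and
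$$E\Big|n^{-1/2}\sum_i\bar\zeta_i\xi_i\Big|^2=E(|\bar\zeta_1|^2\xi_1^2)\le\|\bar\zeta_1\|_3^2\,\|\xi\|_6^2\to0 .$$
Finally, $E|\zeta\xi|^3$ is bounded and $\Omega\succeq J(V)/K$. Lyapunov's theorem applied to $n^{-1/2}\sum_i\zeta_i\xi_i$ completes the proof. ∎

### Proof of Lemma 4.1

Greedy exhaustion of a measure is familiar from channel simulation (Harsha et al. 2010). Here each piece must also be exactly balanced.

*Step 1: one piece.* Let the remainder be $F\pi$, where $0\le F\le1$ and $t=\int F\,d\pi>0$. Define
$$\iota^*=\max\{I,\iota(X^{(1)},M),\dots,\iota(X^{(k)},M)\},\qquad \Gamma=e^{-\iota^*}\prod_{l=1}^kF(X^{(l)}),$$
$$\nu_m(A)=E\big(\Gamma\,1_{\{X^{(1)}\in A\}}\,\big|\,M=m\big).$$
Since $\Gamma\le F(X^{(1)})e^{-\iota(X^{(1)},M)}$, we have $\nu_m\le F\pi$. Since $\Gamma\le e^{-I}$, we have $\nu_m\le e^{-I}\pi_m$.

For almost every $m$, the law given $M=m$ is invariant under permutations of the $U^{(l)}$ and is concentrated where their average is $m$. As $\Gamma$ is symmetric,
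$$\int\phi(z)(u-m)\,d\nu_m=E\Big\{\Gamma\,\phi(Z)\,\frac1k\sum_l(U^{(l)}-m)\,\Big|\,M=m\Big\}=0 .$$
So $\nu_m$ is balanced at $m$.

*Step 2: its mass.* Conditional independence and Jensen's inequality give
$$E\prod_lF(X^{(l)})=E\big[E\{F(X^{(1)})|Z,S\}^k\big]\ge t^k .$$
The product lies in $[0,1]$, so it is at most its own $s/(1+s)$-th power. Hölder's inequality now gives
$$t^k\le E\big\{(\Gamma e^{\iota^*})^{s/(1+s)}\big\}\le(E\Gamma)^{s/(1+s)}\,(Ee^{s\iota^*})^{1/(1+s)} .$$
Also $Ee^{s\iota^*}\le(k+1)e^{sD_s}$. Therefore
$$E\Gamma\ge\Psi(t):=t^{k(1+1/s)}(k+1)^{-1/s}e^{-D_s}.$$
The mass of $\nu_M$ has expectation $E\Gamma$. Hence some $m$ has the properties in Step 1 and $\nu_m(\mathbb R^p)\ge\Psi(t)$.

*Step 3: iteration.* Start with $F=1$, subtract such a piece, and repeat. The remaining masses $t_0=1,t_1,\dots$ satisfy $P_v=t_{v-1}-t_v\ge\Psi(t_{v-1})$, so they decrease to zero. Since $\Psi$ is increasing,
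$$H(V)\le\sum_v(t_{v-1}-t_v)\log\frac1{\Psi(t_{v-1})}\le\int_0^1\log\frac1{\Psi(t)}\,dt=D_s+k+\frac{k+\log(k+1)}s .$$
This is at most $D_s+3k/s$. ∎

### Proof of Theorem 4.2

*(i)* We use the standard Gaussian converse for Wyner's problem, which needs only second moments. Put $a_i=E\,Var(Z_i|V)>0$ and $b_i=E\,Var(U_i|V)>0$. By (2.1), $\rho_i$ is the covariance of $E(Z_i|V)$ and $E(U_i|V)$. Hence
$$\rho_i^2\le(1-a_i)(1-b_i),$$
and in particular $a_i<1-\rho_i^2$. The pairs $(Z_i,U_i)$ are independent, and normal laws maximize entropy for a given variance. Therefore
$$H(V)\ge\sum_{i\le r}I(Z_i,U_i;V)\ge\sum_{i\le r}\frac12\log\frac{1-\rho_i^2}{a_ib_i}.$$
Substituting $b_i\le1-\rho_i^2/(1-a_i)$ and $a_i=(1-\rho_i^2)\lambda_i(V)$ proves (i).

*(ii)* The components of $Z$ and $U$ with index above $r$ are independent of all the others and can be ignored.

*Step 1: one pair.* Consider a pair with correlation $\rho$. For $\beta\in[\rho/(1+\rho),1)$ put
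$$a(\beta)=\frac{\beta(1-\rho^2)}{\rho^2+\beta(1-\rho^2)},\qquad b(\beta)=(1-\rho^2)(1-\beta),\qquad I(\beta)=-\frac12\log\{a(\beta)(1-\beta)\}.$$
The function $a$ increases from $1-\rho$ to $1-\rho^2$. Direct substitution shows that $I(\beta)=R_\rho(\lambda)$ when $a(\beta)=(1-\rho^2)\lambda$.

For an integer $k\ge1/\beta$, let $U^{(l)}=\rho Z+S+N^{(l)}$. Here $Z$, $S$ and the $N^{(l)}$ are independent centered normal variables, with
$$Var\,N^{(l)}=\frac{k\,b(\beta)}{k-1},\qquad Var\,S=1-\rho^2-\frac{k\,b(\beta)}{k-1}\ge0 .$$
Then $U^{(1)}-M$ is independent of $(Z,M)$ and has variance $b(\beta)$. Also $Var(Z|M)=a(\beta)$. So the mutual information between $X^{(1)}$ and $M$ is $I(\beta)$. Their squared multiple correlation is
$$\omega^2=1-a(\beta)(1-\beta)\le\rho+\beta\le3\beta .$$

We have $\iota=I(\beta)+(G_1^2-G_2^2)/2$, where $G_1$ and $G_2$ are the standardized versions of $M$ and $M-E(M|X^{(1)})$. Their correlation is $\sqrt{1-\omega^2}$. Factoring the difference of squares shows that $\iota-I(\beta)$ is $\omega$ times a product of two independent standard normal variables. For $s\le1/2$, therefore,
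$$D_s=I(\beta)-\frac1{2s}\log(1-s^2\omega^2)\le I(\beta)+2s\beta . \tag{A.1}$$

*Step 2: blocks.* Let $\beta_i^0$ correspond to the target $\lambda_i$, and put $\beta_i=\max\{\beta_i^0,1/(2\sqrt r)\}$. Write $a_i^*$ and $I_i$ for the values of $a$ and $I$ of pair $i$ at $\beta_i$. Since $a$ is increasing, and $-\frac12\log(1-x)\le x$ for $x\le1/2$,
$$a_i^*\ge(1-\rho_i^2)\lambda_i,\qquad \sum_iI_i\le\sum_iR_{\rho_i}(\lambda_i)+\sqrt r/2 .$$

Group the pairs into blocks $\mathcal B_j=\{i:2^{-j}\le\beta_i<2^{1-j}\}$ of sizes $r_j$, where $1\le j\le\lceil\log_2(2\sqrt r)\rceil$. In each nonempty block use Step 1 independently for each pair. Apply Lemma 4.1 to the block with $k=2^j$ and $s=\min(1/2,k/\sqrt{r_j})$. Both $I$ and $D_s$ add over independent pairs. By (A.1), the resulting $V_j$ satisfies
$$\delta_j:=H(V_j)-\sum_{i\in\mathcal B_j}I_i\le\frac{4sr_j}k+\frac{3k}s\le7\sqrt{r_j}+6\cdot2^j . \tag{A.2}$$
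The Cauchy–Schwarz inequality gives $\sum_j\delta_j\le C\sqrt{r\log 2r}$. Generate the $V_j$ independently from their blocks. Then $V=(V_j)_j$ is a quasi-instrument with the required entropy.

*Step 3: retained variation.* Within block $j$, write $I=\sum_{i\in\mathcal B_j}I_i$. The bound $\nu_v\le e^{-I}\pi_{m_v}$ gives
$$\sum_vP_v\,\mathrm{KL}(\nu_v/P_v\,\|\,\pi_{m_v})\le H(V_j)-I=\delta_j .$$
Under $\pi_m$ the $Z_i$ are independent normal variables with variances $a_i^*$. Put $\varphi(x)=x-1-\log x$. A law of variance $xa$ has divergence at least $\varphi(x)/2$ from every normal law of variance $a$. Divergence from a product law is at least the sum of the marginal divergences. Since $\varphi$ is convex,
$$\frac12\sum_{i\in\mathcal B_j}\varphi\{E\,Var(Z_i|V)/a_i^*\}\le\delta_j .$$
Now use $\varphi(x)\ge(1-x)_+^2/2$ and $a_i^*\ge(1-\rho_i^2)\lambda_i$, and sum over $j$. This proves (ii). The choice $\lambda_i=1/(1+\rho_i)$ gives the upper bound on $H^*$. ∎

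### Sections of a log-concave density

Marginals of log-concave functions are log-concave (Prékopa 1973). We also use two facts from Lovász and Vempala (2007, Section 5). Let $g$ be a log-concave density on $\mathbb R^d$ that is *isotropic*, meaning that it has mean zero and identity covariance. Then $g(x)\ge2^{-8d}$ for $|x|<1/9$. Each projection $W$ on a unit vector satisfies $P(|W|>x)\le e^{1-x}$.

For a unit vector $\alpha$, the log-concave function $\tilde g(x)=e^{\alpha^\tau x/2}g(x)$ therefore has integral at most $4$, and it is at least $2^{-9d}$ on $\{|x|<1/9\}$. So $\tilde g\ge\{2^{-9d}\tilde g(x)\}^{1/2}$ on the ball of radius $1/18$ about $x/2$. Integrating over that ball gives $\tilde g(x)\le e^{Cd\log 2d}$.

Consequently we may fix $B=Cq\log 2q$ such that $B\ge10q$, $(8\sqrt q)^q\le e^{B/2}$ and, for $d\in\{q,q+1\}$,
$$g(x)\ge e^{-B}\quad(|x|<1/9),\qquad g(x)\le e^{B-|x|/2}\quad(x\in\mathbb R^d). \tag{A.3}$$

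**Lemma A1.** *Let $(Z,T)\in\mathbb R^q\times\mathbb R^{p-q}$ be isotropic and log-concave, and put $t(z)=E(T|Z=z)$. For each integer $\ell\ge1$, with $\Lambda=2^\ell B$, there is a set $K_\ell\subset\{|z|\le3\Lambda\}$ such that $P(Z\notin K_\ell)\le5\cdot2^{-\ell}$. For unit vectors $\alpha$ and for $z,z'\in K_\ell$ with $|z-z'|\le1$,*
$$E\big\{|\alpha^\tau(T-t(z))|\ \big|\ Z=z\big\}\ge c\Lambda^{-2}, \tag{A.4}$$
$$|t(z)-t(z')|\le C\Lambda^3|z-z'|^{1/2}. \tag{A.5}$$

*Proof. Step 1: the sets.* Let $f$ be the density of $Z$ and let $\epsilon=1/\Lambda$. Put $A=\{f\ge e^{-\Lambda}\}$ and $K_\ell=(1-\epsilon)A$. By (A.3), the convex set $A$ lies in $\{|z|\le3\Lambda\}$ and contains $\{|z|<1/9\}$. It therefore contains the open $\epsilon/9$-neighborhood of $K_\ell$. Moreover,
$$P(Z\notin A)\le e^{-\Lambda/2}\int f^{1/2}\le e^{-\Lambda/2}e^{B/2}(8\sqrt q)^q\le e^{B-\Lambda/2}\le2^{1-\ell}.$$
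Log-concavity gives $f((1-\epsilon)z)\ge f(z)^{1-\epsilon}f(0)^\epsilon\ge e^{-2B\epsilon}f(z)$. Hence
$$P(Z\in K_\ell)\ge(1-\epsilon)^qe^{-2B\epsilon}P(Z\in A)\ge1-5\cdot2^{-\ell}.$$

*Step 2: proof of (A.4).* Let $g(z,y)$ be the density of $(Z,\alpha^\tau T)$. Write $z=(1-\epsilon)z_1$ with $z_1\in A$. By (A.3),
$$e^{-\Lambda}\le f(z_1)\le8e^{B/2}\{\sup\nolimits_yg(z_1,y)\}^{1/2},$$
so $g(z_1,y_1)\ge e^{-3\Lambda}$ for some $y_1$.

Interpolate between $(z_1,y_1)$ and the points $(0,y)$ with $|y|<1/9$. This shows that $g(z,\cdot)\ge e^{-3\Lambda}$ on an interval of length $2\epsilon/9$. Next interpolate, with weights $1-\epsilon$ and $\epsilon$, between an arbitrary $y_0$ and this interval. We obtain
$$g(z,\cdot)\ge e^{-3}g(z,y_0)^{1-\epsilon}\ge e^{-4}g(z,y_0)$$
on an interval of length $2\epsilon^2/9$. The conditional density $g(z,\cdot)/f(z)$ is therefore at most $C\Lambda^2$. A density bounded by $L$ has mean absolute deviation at least $1/(4L)$, and (A.4) follows.

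*Step 3: proof of (A.5).* For $|s|\le1/4$, the function $G_s(z)=\int e^{sy}g(z,y)\,dy$ is log-concave and at most $8e^B\le e^\Lambda$. On $A$ we have $G_s\ge G_0^2/G_{-s}\ge e^{-3\Lambda}$. Thus $\log G_s$ is concave, with oscillation at most $4\Lambda$ on the $\epsilon/9$-neighborhood of $K_\ell$. It is therefore $36\Lambda^2$-Lipschitz on $K_\ell$. Hence
$$\psi_z(s)=\log E(e^{s\alpha^\tau T}|Z=z)=\log G_s(z)-\log G_0(z)$$
is $72\Lambda^2$-Lipschitz in $z\in K_\ell$.

Also $E(e^{|\alpha^\tau T|/4}|Z=z)\le e^{2\Lambda}$, so Jensen's inequality gives $E(e^{|\alpha^\tau T|/(8\Lambda)}|Z=z)\le e$. It follows that
$$0\le\psi_z(s)-s\alpha^\tau t(z)\le C\Lambda^2s^2\qquad\text{for }0<s\le1/(16\Lambda).$$
Consequently $|\alpha^\tau\{t(z)-t(z')\}|\le C\Lambda^2(|z-z'|/s+s)$. Take $s=|z-z'|^{1/2}/(16\Lambda)$ and maximize over $\alpha$. The set $K_\ell$ does not depend on $\alpha$, so (A.5) follows. ∎

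### Proof of Theorem 4.3

Put $I_0=-\frac12\sum_i\log(1-\rho_i^2)$. In canonical coordinates $I_0=-\frac12\log\det\Sigma_{Z\cdot U}$, and $I_0\le C_W\le I_0+q\log2$.

*(i)* By (A.3), the differential entropy of $Z$ is at least $-B$. Its conditional differential entropy given $V$ is at most $\frac12\log\det\{2\pi eJ(V)\}$. Hence
$$H(V)\ge I(Z;V)\ge I_0-Cq\log 2q-\tfrac12\log\det\{\Sigma_{Z\cdot U}^{-1}J(V)\}.$$
The determinant is at most one by Proposition 2.1(i). This proves (i).

*(ii) Step 1: scaling.* Let $D=I_{p-q}-\Sigma_{U,Z}\Sigma_{Z,U}$, and put
$$\tilde U=D^{-1/2}U,\qquad T=D^{-1/2}(U-\Sigma_{U,Z}Z).$$
Then $(Z,T)$ is isotropic and log-concave, and
$$\mu(z):=E(\tilde U|Z=z)=D^{-1/2}\Sigma_{U,Z}\,z+t(z).$$
Use the coordinates $y_i=z_i/\sqrt{1-\rho_i^2}$. Both $|z-z'|$ and $|D^{-1/2}\Sigma_{U,Z}(z-z')|$ are at most $|y-y'|$. With $\Lambda_\ell=2^\ell B$, (A.5) gives
$$|\mu(z)-\mu(z')|\le C\Lambda_\ell^3|y-y'|^{1/2}\qquad(z,z'\in K_\ell,\ |y-y'|\le1). \tag{A.6}$$
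Let $\kappa_\ell=c\Lambda_\ell^{-2}$ be the bound in (A.4). Let $\ell(z)$ be the least $\ell$ with $z\in K_\ell$. By Lemma A1, $E\,\ell(Z)\le6$.

*Step 2: telescoping.* For each $\ell$ take nested grids of cubes in the $y$-coordinates, with side $c'\Lambda_\ell^{-11}16^{-j}$ at level $j\ge0$. In each cube that meets $K_\ell$ fix a point of $K_\ell$. For $z$ with $\ell(z)=\ell$, let $\mu_j(z)$ be the value of $\mu$ at the fixed point of the level-$j$ cube containing $z$. Since $\sqrt q\le\Lambda_\ell$, (A.6) shows that for a small absolute constant $c'$,
$$|\mu_j(z)-\mu(z)|\le4^{-j}\kappa_\ell/30 .$$
Put $w_j=2^{-j-1}$, $m_0=\mu_0$, and $m_j=\mu_0+(\mu_j-\mu_{j-1})/w_j$ for $j\ge1$. Then $d_j=m_j(z)-\mu(z)$ satisfies
$$\sum_{j\ge0}w_jd_j=0,\qquad |d_j|\le\kappa_\ell/5 .$$

*Step 3: drawing the level.* Condition on $Z=z$, write $E_z$ for the conditional expectation, and put $T_0=\tilde U-\mu(z)=T-t(z)$. The function
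$$\alpha\mapsto E_z\log\cosh(\alpha^\tau T_0)-4\alpha^\tau d_j$$
is strictly convex. By (A.4) it is at least $\kappa_\ell|\alpha|/5-\log2$. So it has a unique minimizer $\alpha_j$, which is measurable in $z$.

Let $h_j$ be $\frac14\tanh(\alpha_j^\tau T_0)$ minus its conditional mean. Then $|h_j|\le1/2$ and $E_zh_j=0$, and the first-order condition gives $E_z(h_jT_0)=d_j$. Put $\bar h=\sum_jw_jh_j$, so that $E_z(\bar hT_0)=0$. Draw $N$ with
$$P(N=j|X)=w_j(1+h_j-\bar h).$$
These numbers are nonnegative and sum to one. They give
$$P(N=j|Z)=w_j,\qquad E(\tilde U|Z,N=j)=m_j(Z).$$

Let $V$ record $\ell(Z)$, $N$, and the level-$N$ cube containing $Z$. The pairs $(Z,V)$ and $(Z,N)$ determine each other. Because the grids are nested, $m_N(Z)$ is a function of $V$. Hence (2.1) holds.

*Step 4: entropy.* Since $K_\ell\subset\{|z|\le3\Lambda_\ell\}$, at most $e^{I_0}(C\Lambda_\ell^{12}16^j)^q$ cubes of level $j$ meet $K_\ell$. The nonnegative integer variables $\ell(Z)$ and $N$ have means at most $6$, so their entropies are at most $C$. Therefore
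$$H(V)\le C+I_0+q\{C+12\,E\log\Lambda_{\ell(Z)}+EN\log16\}\le C_W+Cq\log 2q .$$
Part (i) now gives $\det\{\Sigma_{Z\cdot U}^{-1}J(V)\}\ge(2q)^{-Cq}$. All eigenvalues of this matrix lie in $(0,1]$, so the smallest is at least the determinant. ∎

### Proof of Corollary 4.4

The matrix $\Sigma_{Z\cdot U}^{-1}$ is a diagonal block of $Cov(X)^{-1}$. Hence $\Sigma_{Z\cdot U}\succeq I_q/K$ and $1-\rho_i^2\ge K^{-2}$, so $C_W$ is bounded. Theorem 4.3(ii) gives C2 and C3. The log-concave tail bound stated above bounds the sixth moments of $Z$ and $\gamma^\tau U$, which gives C1. ∎
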